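# Learning Non-Monotone Submodular Functions within a Linear Factor, Online and from Random Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to predict the values of an unknown non-negative submodular function on $n$ elements from labelled examples, without value queries. Monotone functions and symmetric functions can be learned efficiently within a factor $O(\sqrt n)$. For general functions, the published results leave a gap between $\tilde\Omega(n^{1/3})$ and $O(n^2)$.

We give a deterministic polynomial-time algorithm with factor $32n$. It makes polynomially many mistakes even when an adversary chooses the examples, and so it also learns from random examples under every distribution. A variant with run time $n^{O(r)}$ achieves the factor $O((n/r)\log n)$.

We prove that this whole trade-off is optimal up to a factor $n^{o(1)}$. For every constant $c\in[0,1)$, the best factor achievable in time $\exp(n^{c+o(1)})$ is $n^{1-c\pm o(1)}$.

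## 1 INTRODUCTION

Submodular functions model diminishing returns, and they describe quantities such as diversity, information and the capacity of a cut. Often the function is unknown, and one only observes its values on sets chosen by someone else. The task is then to predict its value on new sets.

Many such functions are neither monotone nor symmetric. Cuts in directed networks are one example, and a utility minus a cost is another. In this paper we ask how well an efficient algorithm can learn a function that is only known to be non-negative and submodular.

**Literature Overview.** Goemans, Harvey, Iwata and Mirrokni [11] show that every monotone submodular function is within a factor $\sqrt n$ of the square root of a linear function. They find an $O(\sqrt n\log n)$-approximation with value queries. Svitkina and Fleischer [17] prove a lower bound of $\Omega(\sqrt{n/\log n})$ in that model.

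Balcan and Harvey [4] introduce the PMAC model for learning from random examples. They learn monotone submodular functions within $O(\sqrt n)$, by a reduction to linear separators, and they prove a lower bound of $\tilde\Omega(n^{1/3})$. The factor $\tilde O(\sqrt n)$ extends to monotone subadditive functions [2, 3]. Balcan, Harvey and Iwata [5] obtain $O(\sqrt n)$ for symmetric submodular functions. General submodular functions can be learned with small additive error under product distributions [6, 9].

These results leave open the case of general functions under general distributions. The closest work is by Devanur, Dughmi, Schwartz, Sharma and Singh [7]. They approximate every non-negative submodular function that vanishes on the empty set and the ground set by a directed cut function, within a factor $n^2/4$. They also show that this is tight. With the reduction of [4], this gives a learner with factor $O(n^2)$. One can lower the factor to $O(n^{3/2})$ by applying [11] to $n$ auxiliary monotone functions and summing their squares. We know of no way to go further with a fixed set of features.

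**Our Contribution.** We learn every non-negative submodular function within a factor $32n$ in polynomial time. The algorithm works online, and it makes $O(n^2)$ mistakes for each binary order of magnitude that the function attains. There are at most $O(n^2\log n)$ such orders of magnitude, and $\Omega(n^2)$ mistakes are necessary for any finite factor. A polynomial-time PMAC learner follows.

Our features are built from the examples. The algorithm keeps nested families of sets that only grow as examples arrive. For this reason a single run of Winnow [12] can learn the weights of the features, although the features change during the run.

We then trade run time for accuracy, and obtain the factor $O((n/r)\log(2n/r))$ in time $n^{O(r)}$. Finally, we show that a learner with $q$ examples and value queries cannot beat the factor $n/(2^{O(\sqrt{\log n})}\log q)$. The optimal exponent is thus determined for all run times from polynomial to exponential. In particular, the $\sqrt n$ guarantees of [4, 5] do not extend to general functions.

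Section 2 defines the learning problems, and Section 3 describes the algorithms. Section 4 states the guarantees and the lower bounds. Section 5 gives two applications, and Section 6 concludes. The main proofs are in the Appendix.

## 2 PRELIMINARIES

**Submodularity and Separation Cost.** Throughout, $V$ is a set of $n\ge 4$ elements with a fixed linear order, and $\log$ has base 2. For a vector $w$ and a set $F$ of coordinates, we write $w(F)=\sum_{i\in F}w_i$.

**Definition 1 (Submodularity).** A function $f\colon 2^V\to\mathbb R_{\ge0}$ is submodular if $f(S\cup S')+f(S\cap S')\le f(S)+f(S')$ for all $S,S'\subseteq V$.

We make no assumption on $f(\emptyset)$ or $f(V)$. Our analysis uses the following function, in the spirit of Schrijver's linking systems [16]. The algorithms never evaluate it.

**Definition 2 (Separation cost).** For disjoint $X,Y\subseteq V$, let $\lambda(X,Y)=\min\{f(Q): X\subseteq Q\subseteq V\setminus Y\}$.

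The function $\lambda$ is non-decreasing in both arguments, and $\lambda(S,V\setminus S)=f(S)$. Taking the union and the intersection of two minimizers gives

$$\lambda(X\cup X',Y\cap Y')+\lambda(X\cap X',Y\cup Y')\le\lambda(X,Y)+\lambda(X',Y').\tag{1}$$

Since $\lambda\ge0$, it follows that $\lambda$ is subadditive in each argument. The function $\bar f(S)=f(V\setminus S)$ is also submodular, and its separation cost is $\bar\lambda(X,Y)=\lambda(Y,X)$.

The *scale* of a number $y>0$ is the least integer power of two that is at least $y$. The scale of $0$ is $0$. Let $K$ be the number of distinct scales among the values $f(S)$ with $\emptyset\ne S\ne V$.

For such a set $S$, let $\mu=\max_{u\in S,v\notin S}\lambda(\{u\},\{v\})$. Monotonicity and subadditivity give $\mu\le f(S)\le n^2\mu$, as in [7]. Since $\mu$ takes at most $n^2$ values, we always have $K=O(n^2\log n)$. If the positive values of $f$ are within a polynomial factor of each other, then $K=O(\log n)$.

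**Problem Description.** For $\alpha\ge1$, a prediction $\hat y$ for the set $S$ is *correct* if $f(S)\le\hat y\le\alpha f(S)$. Otherwise it is a *mistake*. We call $\alpha$ the factor.

**Problem 3 (Online learning).** A submodular function $f\colon2^V\to\mathbb R_{\ge0}$ is fixed and unknown. In each round an adversary presents a set $S$, the learner makes a prediction, and $f(S)$ is revealed. The goal is to bound the total number of mistakes.

**Problem 4 (PMAC learning [4]).** The learner receives pairs $(S,f(S))$, where the sets are drawn independently from an unknown distribution. With probability at least $1-\delta$, it must output a hypothesis that is correct on a $1-\varepsilon$ fraction of the distribution.

**Reduction 5.** In Problem 3 we may assume that $\emptyset$ and $V$ are never presented.

Indeed, the learner can store each of these two values after one mistake.

## 3 ALGORITHMS

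Our algorithms store past examples in tables. A *table* is a list of records $(X,P)$, where $X\subseteq V$ and $P$ is a non-empty finite set of *keys*. Each key $p$ names a non-empty set $R(p)\subseteq V$, which is disjoint from $X$ whenever $p\in P$. For $u\in V$, an integer $k\ge1$ and a finite set $Z$ of keys, define

$$\phi_u^k(Z)=\big|\{\text{records }(X,P): u\in X,\ P\subseteq Z\}\big|-k|Z|,$$

where records are counted with multiplicity.

This function is supermodular, so its maximizers are closed under union. The *core* $Z_u^k$ is the largest maximizer. It contains only keys that occur in a record with $u\in X$, and it is empty if $k$ exceeds the number of records. Finding a core is a maximum-weight closure problem, which takes one minimum cut computation [14]. Nested families of such maximizers are classical [10, 18].

A *feature map* owns some tables, which are initially empty, and it has a parameter $A$. Given a set $S$, it returns either a non-empty set $F$ of features or the symbol $\bot$. It can also be told to *record* $S$. Algorithm 1 turns a feature map into a learner.

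> **Algorithm 1: The learner.**
>
> Keep a collection of classifiers $\mathcal C_\tau$ indexed by scales, initially empty. Each classifier has its own copy of the feature map and its own weights $w$, initially all 1. It answers *low* on $S$ if its map returns $F\ne\bot$ with $w(F)\le1/2$. Otherwise it answers *high*.
>
> 1. Given $S$, let $\tau$ be the smallest scale whose classifier answers low. Predict $4A\tau$. If there is no such scale, predict $0$.
> 2. After a mistake, let $\sigma$ be the scale of $f(S)$. Create $\mathcal C_\sigma$ if it does not exist.
>    - If $\mathcal C_\sigma$ answers high, halve its weights on the features it returned, if any, and record $S$ in its map.
>    - Otherwise, double the weights of $\mathcal C_\tau$ on the features that $\mathcal C_\tau$ returned.

Our first feature map gives each element a level. The level measures how well the recorded sets separate that element from the opposite side of $S$.

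> **Algorithm 2: The feature map LEVELS, with $A=4n$.**
>
> Keep two tables, with cores $Z_u^k$ and $\bar Z_u^k$. The keys are the elements $v\in V$, with $R(v)=\{v\}$.
>
> 1. For $u\in S$, let $\ell(u)$ be the largest $j\ge0$ with $V\setminus S\subseteq Z_u^{2^j}$.
> 2. For $v\notin S$, let $\ell(v)$ be the largest $j\ge0$ with $S\subseteq\bar Z_v^{2^j}$.
> 3. If some level is undefined, return $\bot$. Otherwise return $\{(u,1,\ell(u)):u\in S\}\cup\{(v,0,\ell(v)):v\notin S\}$.
>
> To record $S$, append $(S,V\setminus S)$ to the first table and $(V\setminus S,S)$ to the second.

A set activates only $n$ features, whereas a directed cut function has one feature for each pair that the set separates. The following example from [7] shows why this matters. Split $V$ into halves $V_1,V_2$. Let $f(S)=1$ if $S$ meets $V_1$ and does not contain $V_2$, and let $f(S)=0$ otherwise. A cut function that dominates $f$ within a finite factor needs weight at least 1 on every pair in $V_1\times V_2$. It therefore overestimates $f(V_1)$ by $n^2/4$. In our analysis, each of the $n$ active features has weight at most 1 on this instance.

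Our second feature map treats up to $r$ elements as a single key, for an integer $1\le r\le n$. Its parameters are

$$J=\lceil\log(n/r)\rceil+1,\qquad d_r=2Jn^r+(2n+1)^{16r},\qquad T_r=24\,n^{r+1}d_r,$$

and, for $i=1,\dots,J$, the positive integers

$$m_i=r2^{J-i},\qquad s_i=\frac{2T_rm_i}{rn^r},\qquad k_i=\frac{T_rm_i}{4n^{r+1}}.$$

> **Algorithm 3: The feature map $r$-CHUNKS, with $A=13Jn/r$.**
>
> Keep $J$ tables. Given $S$, set $(X_1,Y_1)=(S,V\setminus S)$. For $i=1,\dots,J$ do the following.
>
> 1. Split $Y_i$, in the order of $V$, into $\lceil|Y_i|/r\rceil$ non-empty chunks of size at most $r$.
> 2. Give each chunk $R$ the key $(i,R,\lfloor a/s_i\rfloor)$, which names $R$. Here $a$ is the number of records in table $i$ that contain a key naming $R$. Let $P_i$ be the set of these keys.
> 3. Using the cores of table $i$, set $X_{i+1}=Y_i$ and $Y_{i+1}=\{u\in X_i:P_i\not\subseteq Z_u^{k_i}\}$.
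> 4. If $Y_{i+1}=\emptyset$, stop and return $P_1\cup\dots\cup P_i$.
>
> If $|X_{J+1}|+|Y_{J+1}|>16r$, return $\bot$. Otherwise return $P_1\cup\dots\cup P_J$ together with the feature $(X_{J+1},Y_{J+1})$.
>
> To record $S$, append $(X_i,P_i)$ to table $i$ for every stage $i$ that was executed.

## 4 APPROXIMATION GUARANTEES

In the run times below, rounding a label to its scale and comparing numbers count as unit operations.

**Theorem 6.** *Algorithm 1 with LEVELS solves Problem 3 with factor $32n$ and $O(Kn^2)$ mistakes. Each round takes time polynomial in $n$.*

The proof shows that the features have non-negative weights with two properties. The total weight of a set is always at least its value, and on average over the sets recorded by $\mathcal C_\tau$ it is at most $4n\tau$. These weights depend on values of $f$ that the learner never sees, but Winnow only needs them to exist.

**Theorem 7.** *For $1\le r\le n$, Algorithm 1 with $r$-CHUNKS solves Problem 3 with factor $O((n/r)\log(2n/r))$. The number of mistakes and the time per round are $n^{O(r)}$.*

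**Corollary 8.** *Problem 4 can be solved with factor $32n$ in time polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$. It can be solved with factor $O((n/r)\log(2n/r))$ in time $n^{O(r)}\varepsilon^{-1}\log(2/\delta)$.*

*Proof.* We use the standard conversion [1]. Let $M$ be the mistake bound for the largest possible $K$. Test the current hypothesis on $\lceil\varepsilon^{-1}\ln((M+1)/\delta)\rceil$ fresh examples. If it makes no mistake, output it. Otherwise, pass one mistake to Algorithm 1 and repeat. There are at most $M+1$ tests. A hypothesis with error above $\varepsilon$ passes its test with probability at most $\delta/(M+1)$. ∎

The learner with factor $32n$ stops after $O(Kn^2\varepsilon^{-1}\log(n/\delta))$ examples. We now turn to lower bounds, which hold regardless of run time.

**Theorem 9.** *Suppose that an algorithm solves Problem 4 with $\varepsilon=\delta=1/4$ and factor $\alpha$, using at most $q\ge2$ examples and value queries in total. Then*

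$$\alpha\ge\frac{n}{2^{O(\sqrt{\log n})}\log q}.$$

*The same bound holds for deterministic online learners that make at most $q$ mistakes.*

Take $r=\lceil n^c\rceil$ in Theorem 7 and $q=\exp(n^{c+o(1)})$ in Theorem 9. This shows that the optimal factor in time $\exp(n^{c+o(1)})$ is $n^{1-c\pm o(1)}$, in both models.

For functions with polynomially bounded range, our numbers of mistakes and examples are also optimal up to logarithmic factors.

**Proposition 10.** *For any finite factor, a deterministic online learner needs $\lfloor n^2/4\rfloor$ mistakes. A PMAC learner with $\varepsilon\le1/8$ and $\delta\le1/100$ needs $\Omega(n^2/\varepsilon)$ examples.*

*Proof.* Split $V$ into nearly equal parts $V_1,V_2$, and let $f$ be the cut function of any set of unit arcs from $V_1$ to $V_2$. The value of $\{u\}\cup(V_2\setminus\{v\})$ is 1 if the arc $(u,v)$ is present, and 0 otherwise. A correct prediction determines this value. Hence an adversary can force a mistake on each of these $\lfloor n^2/4\rfloor$ sets.

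The same sets are shattered. For the stated $\varepsilon$ and $\delta$, learning a class of VC dimension $d\ge2$ takes at least $(d-1)/(32\varepsilon)$ examples [8]. ∎

## 5 APPLICATIONS

**Networks with Hidden Nodes.** Consider a weighted directed graph or hypergraph with a set $V$ of terminals and any number of other nodes. Let $f(S)$ be the minimum capacity of a cut from $S$ to $V\setminus S$. This function is non-negative and submodular, and in general it is neither monotone nor symmetric. Theorem 6 predicts it within a factor $32n$. The run time and the number of mistakes are polynomial in the number of terminals, whatever the size of the network.

**Profit Functions.** Let $f(S)$ be a fixed endowment, plus a submodular utility of $S$, minus an additive cost of $S$. If $f$ is non-negative, then our results apply when only the total is observed. For polynomially bounded integer values, the learner makes $O(n^2\log n)$ mistakes.

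## 6 CONCLUSION

Every non-negative submodular function can be learned within a linear factor in polynomial time, from adversarial or random examples (see Theorem 6 and Corollary 8). More time gives a smaller factor (see Theorem 7), and the exponent of this trade-off is optimal (see Theorem 9).

Two questions remain. Our upper and lower bounds differ by a factor $2^{O(\sqrt{\log n})}$, and we do not know whether this gap can be made polylogarithmic. Our hypotheses need not be submodular, and we do not know whether an efficient learner can achieve a linear factor with submodular hypotheses.

## Appendix: Missing Proofs

### Proof of Theorem 6

We first analyse Algorithm 1 with factor $\alpha=8A$, for any feature map. Consider a mistake on $S$, and let $\sigma$ be the scale of $f(S)$.

- If $\mathcal C_\sigma$ answers high, then it records a set with $f(S)\le\sigma$.
- If $\mathcal C_\sigma$ answers low, then it existed before this round, since a new classifier always answers high. Hence $\tau$ is defined and $\tau\le\sigma$. The prediction $4A\tau$ is at most $8Af(S)$, so the mistake implies $f(S)>4A\tau$.

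Thus each mistake updates exactly one classifier. A classifier $\mathcal C_\tau$ records only sets of value at most $\tau$, and it doubles weights only on sets of value above $4A\tau$. At most $K$ classifiers are created, so it suffices to bound the number of updates of each.

Fix $\mathcal C_\tau$ and a finite initial part of the run. We call non-negative feature weights $\gamma$ a *$T$-certificate* if the following hold in this part.

- **(C1)** Whenever the map returns $F\ne\bot$ for a set $S$, we have $f(S)\le\gamma(F)$.
- **(C2)** The sum of $\gamma(F)$ over the recorded sets with $F\ne\bot$ is at most $AT\tau$. Here $F$ is the output just before the set is recorded.

The next lemma is the usual potential argument for Winnow [12].

**Lemma 11.** *Suppose that a $T$-certificate exists and that at most $d$ features occur. If $\mathcal C_\tau$ doubles weights $a$ times and halves weights $b$ times, then $a/6+b/4\le d+7T/40$.*

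*Proof.* Let $z_i=\min\{1,\gamma_i/(4A\tau)\}$ if $\tau>0$. If $\tau=0$, let $z_i=1$ when $\gamma_i>0$, and $z_i=0$ otherwise. By (C1), $z(F)\ge1$ at each doubling. By (C2), the sum of $z(F)$ over all halvings is at most $T/4$.

Consider $\Phi=\sum_i(w_i-z_i\ln w_i)$, summed over the features that occur. It starts at most at $d$, and it is non-negative because $0\le z_i\le1$. A doubling changes it by
$$w(F)-z(F)\ln2\le 1/2-\ln2<-1/6.$$
A halving changes it by
$$-w(F)/2+z(F)\ln 2\le-1/4+0.7\,z(F).$$
Summing these changes proves the lemma. ∎

We next prove two lemmas on an arbitrary table. A record $(X,P)$ is a *$(u,k)$-miss* if $u\in X$ and $P\not\subseteq Z_u^k$ just before the record is appended.

**Lemma 12.** *The cores satisfy the following.*

1. *The core $Z_u^k$ can only grow when a record is appended or $k$ is decreased.*
2. *If the records use at most $M$ keys, then there are at most $kM$ $(u,k)$-misses.*
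3. *For every $B\subseteq Z_u^k$, at least $k|B|$ records satisfy $u\in X$, $P\subseteq Z_u^k$ and $P\cap B\ne\emptyset$.*

*Proof.* For part 1, either change replaces $\phi=\phi_u^k$ by a function $\phi'$ such that $\phi'-\phi$ is non-decreasing. Let $Z$ and $Z'$ be the two cores. Then
$$\phi'(Z\cup Z')-\phi'(Z')\ge\phi(Z\cup Z')-\phi(Z')\ge\phi(Z)-\phi(Z\cap Z')\ge0.$$
So $Z\cup Z'$ maximizes $\phi'$, which gives $Z\subseteq Z'$.

For part 2, note that $\max\phi_u^k$ starts at 0, and each record with $u\in X$ raises it by at most 1. A miss does not raise it. Indeed, no maximizer contains $P$, so by integrality every set that contains $P$ is at least 1 below the maximum. Suppose that $c$ records have $u\in X$. The final maximum is then at most $c$ minus the number of misses. It is at least $c-kM$, as the set of all keys shows.

Part 3 restates the inequality $\phi_u^k(Z_u^k)\ge\phi_u^k(Z_u^k\setminus B)$. ∎

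The following lemma is the main step. It bounds the separation costs of sets assembled from many records by the costs of the records themselves.

**Lemma 13.** *Consider a table with records $(X_t,P_t)$, and let $Y_t=\bigcup_{p\in P_t}R(p)$. Fix an integer $k\ge1$. For a key $p$ and $j\ge0$, define*
$$N_p^j=\{u:p\in Z_u^{k2^j}\},\qquad \delta_{p,j}=\lambda(N_p^j,R(p))-\lambda(N_p^{j+1},R(p)).$$
*Then $\delta_{p,j}\ge0$, and*
$$\sum_p\sum_{j\ge0}k2^j\delta_{p,j}\le\sum_t\big(\lambda(X_t,Y_t)-\lambda(\emptyset,Y_t)\big).$$

*Proof.* The sets $N_p^j$ are disjoint from $R(p)$, they decrease with $j$, and they are eventually empty. In particular $\delta_{p,j}\ge0$.

For $p\in Z_u^k$, let $j(u,p)$ be the largest $j$ with $u\in N_p^j$. With $j=j(u,p)$, define
$$N(u,p)=N_p^{j+1}\cup\{u'\in N_p^j:u'<u\},$$
$$\Delta(u,p)=\lambda(N(u,p)\cup\{u\},R(p))-\lambda(N(u,p),R(p))\ge0.$$
By telescoping,
$$\delta_{p,j}=\sum_{u:\,j(u,p)=j}\Delta(u,p).\tag{2}$$

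Fix a record $t$, and let $X_t'=\{u\in X_t:P_t\subseteq Z_u^k\}$. For $u\in X'_t$, define
$$j_t(u)=\min_{p\in P_t}j(u,p),\qquad g_t(u)=\max\{\Delta(u,p):p\in P_t,\ j(u,p)=j_t(u)\}.$$
List $X_t'$ by decreasing $j_t$, and break ties by the order of $V$. Let $H_u$ be the set of elements listed before $u$, and let $p$ attain $g_t(u)$.

We claim that $H_u\subseteq N(u,p)$. Every $u'\in H_u$ satisfies $j(u',p)\ge j_t(u')\ge j_t(u)=j(u,p)$. If equality holds throughout, then $u'<u$. This proves the claim.

Now apply (1) to the pairs $(N(u,p),R(p))$ and $(H_u\cup\{u\},Y_t)$. Since $R(p)\subseteq Y_t$ and $u\notin N(u,p)$, we get
$$g_t(u)\le\lambda(H_u\cup\{u\},Y_t)-\lambda(H_u,Y_t).$$
Summing along the list and using monotonicity gives
$$\sum_{u\in X_t'}g_t(u)\le\lambda(X_t,Y_t)-\lambda(\emptyset,Y_t).\tag{3}$$

Next fix $u$ and $j$. For $\theta\ge0$, let $B_\theta=\{p:j(u,p)=j,\ \Delta(u,p)>\theta\}$. By Lemma 12(3), at least $k2^j|B_\theta|$ records have $u\in X_t$, $P_t\subseteq Z_u^{k2^j}$ and $P_t\cap B_\theta\ne\emptyset$. Each of them has $j_t(u)=j$ and $g_t(u)>\theta$. Integrating over $\theta$ yields
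$$k2^j\sum_{p:\,j(u,p)=j}\Delta(u,p)\le\sum_{t:\,u\in X'_t,\ j_t(u)=j}g_t(u).$$
We sum this over $u$ and $j$, and apply (2) and (3). ∎

We now turn to LEVELS. Let $S_1,\dots,S_T$ be the sets recorded by $\mathcal C_\tau$ in the fixed part of the run. Define $N_v^j$ from the final state of the first table, as in Lemma 13 with $k=1$. Define $\bar N_u^j$ in the same way from the second table. We show that
$$\gamma(v,0,j)=\lambda(N_v^j,\{v\}),\qquad\gamma(u,1,j)=\lambda(\{u\},\bar N_u^j)$$
is a $T$-certificate.

*Condition (C1).* Suppose that the map returns $F\neq\bot$ for $S$, with levels $\ell$. Let $u\in S$ and $v\notin S$. At that moment $v\in Z_u^{2^{\ell(u)}}$. If $\ell(u)\ge\ell(v)$, then Lemma 12(1) gives $u\in N_v^{\ell(v)}$. Likewise, if $\ell(v)\ge\ell(u)$, then $v\in\bar N_u^{\ell(u)}$.

List $V$ as $e_1,\dots,e_n$ by non-increasing level. Let $X^i$ and $Y^i$ be the parts of $\{e_1,\dots,e_i\}$ inside and outside $S$. If $e_i\notin S$, then $X^i=X^{i-1}\subseteq N_{e_i}^{\ell(e_i)}$. By subadditivity and monotonicity,
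$$\lambda(X^i,Y^i)\le\lambda(X^{i-1},Y^{i-1})+\lambda(X^{i-1},\{e_i\})\le\lambda(X^{i-1},Y^{i-1})+\gamma(e_i,0,\ell(e_i)).$$
The case $e_i\in S$ is symmetric. Moreover, $\lambda(X^1,Y^1)$ is at most the weight of the feature of $e_1$. Hence $f(S)=\lambda(X^n,Y^n)\le\gamma(F)$.

*Condition (C2).* We have $\gamma(v,0,\ell)=\lambda(\emptyset,\{v\})+\sum_{j\ge\ell}\delta_{v,j}$. The term $\delta_{v,j}$ is charged to $S_t$ only if $v\notin S_t$ and the level of $v$ is at most $j$ when $S_t$ arrives. In that case $S_t$ gives a $(v,2^{j+1})$-miss in the second table. By Lemma 12(2), this happens at most $2^{j+1}n$ times.

Also, $\lambda(\emptyset,\{v\})\le\lambda(\emptyset,V\setminus S_t)$ for $v\notin S_t$. So the features of the form $(v,0,\ell)$ contribute at most
$$
\begin{aligned}
n\sum_t\lambda(\emptyset,V\setminus S_t)+2n\sum_{v,j}2^j\delta_{v,j}
&\le n\sum_t\lambda(\emptyset,V\setminus S_t)+2n\sum_t\big(f(S_t)-\lambda(\emptyset,V\setminus S_t)\big)\\
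&\le2nT\tau,
\end{aligned}
$$
where the first inequality is Lemma 13. The same argument for $\bar f$, with the tables exchanged, bounds the features $(u,1,\ell)$. The total is at most $4nT\tau=AT\tau$.

It remains to count updates. A recorded set with output $\bot$ gives an $(e,1)$-miss for some element $e$ in one of the two tables. There are at most $2n^2$ such sets, so $b\ge T-2n^2$. Every level is at most $\log T$, so we may take $d=2n(1+\log T)$. Lemma 11 gives
$$\frac a6+\frac{3T}{40}\le\frac{n^2}2+2n(1+\log T).$$
Hence $a+T=O(n^2)$ in every initial part of the run. There are $O(Kn^2)$ mistakes in total, and the factor is $8A=32n$.

Each classifier stores $O(n^2)$ records and needs $O(n\log n)$ cores. Its weights are powers of two with exponents of size $O(n^2)$. Since $K=O(n^2\log n)$, each round takes polynomial time. ∎

### Proof of Theorem 7

Write $T=T_r$. Fix a classifier $\mathcal C_\tau$, and a finite initial part of the run in which it records at most $T$ sets. Let $\lambda_i=\lambda$ for odd $i$, and $\lambda_i=\bar\lambda$ for even $i$.

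For odd $i$ we have $X_i\subseteq S$ and $Y_i\subseteq V\setminus S$, and for even $i$ the sides are exchanged. So $\lambda_i(X_i,Y_i)\le f(S)$ at every stage. Below, $\sum_t$ ranges over the recorded sets for which the summand is defined.

We first show by induction on $i\le J$ that
$$\sum_t|Y_i|\le Tm_i.\tag{4}$$
This holds for $i=1$, because $n\le m_1<2n$. Assume it for some $i$. Since $m_i\ge r$, we have
$$\sum_t|P_i|\le T(m_i/r+1)\le2Tm_i/r=s_in^r.\tag{5}$$
There are at most $n^r$ possible chunks. A chunk that occurs in $a$ records has received at most $1+a/s_i$ different keys. So at most $2n^r$ keys are ever generated at stage $i$.

Each $u\in Y_{i+1}$ of a recorded set corresponds to a $(u,k_i)$-miss in table $i$. Lemma 12(2) gives
$$\sum_t|Y_{i+1}|\le n\cdot k_i\cdot2n^r=Tm_i/2.$$
This completes the induction.

For $i=J$, these bounds give $\sum_t(|X_{J+1}|+|Y_{J+1}|)\le2Tr$. Hence at most $T/8$ recorded sets have output $\bot$. There are at most $(2n+1)^{16r}$ possible final features, so at most $d_r$ features occur.

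We now define a $T$-certificate. For a key $p$ of stage $i$, let $N_p=\{u:p\in Z_u^{k_i}\}$ in the final state of table $i$, and set $\gamma(p)=\lambda_i(N_p,R(p))$. For a final feature, set $\gamma(X,Y)=\lambda_{J+1}(X,Y)$.

*Condition (C1).* By Lemma 12(1), we have $X_i\setminus Y_{i+1}\subseteq N_p$ for all $p\in P_i$. Subadditivity in both arguments gives
$$\lambda_i(X_i,Y_i)\le\lambda_i(Y_{i+1},Y_i)+\sum_{p\in P_i}\lambda_i(X_i\setminus Y_{i+1},R(p))\le\lambda_{i+1}(X_{i+1},Y_{i+1})+\gamma(P_i).$$
If $Y_{i+1}=\emptyset$, then $X_i$ need not be split, and the first term can be omitted. Chaining these inequalities from $\lambda_1(X_1,Y_1)=f(S)$ proves (C1).

*Condition (C2).* Apply Lemma 13 to table $i$, with $\lambda_i$ and $k=k_i$. Since $2^j\ge1$, it yields
$$k_i\sum_p\big(\gamma(p)-\lambda_i(\emptyset,R(p))\big)\le T\tau.$$
Each key occurs in at most $s_i$ records, and $\lambda_i(\emptyset,R(p))\le\tau$ for every key that occurs in one. By (5),
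$$\sum_t\gamma(P_i)\le\frac{2Tm_i}{r}\,\tau+\frac{s_i}{k_i}\,T\tau\le\frac{4n}{r}\,T\tau+\frac{8n}{r}\,T\tau.$$
The final features contribute at most $T\tau$. The total is at most $(12Jn/r+1)T\tau\le AT\tau$.

Suppose that the classifier records exactly $T$ sets in some initial part of the run. Then $b\ge7T/8$, and Lemma 11 gives $7T/32\le d_r+7T/40$. This implies $T<23d_r$, contrary to the choice of $T$. So the classifier always records fewer than $T$ sets, and Lemma 11 bounds its doublings by $O(T)$.

The learner therefore makes $O(KT_r)=n^{O(r)}$ mistakes, with factor $8A=104Jn/r$. All tables and weights have size $n^{O(r)}$, which gives the run time. ∎

### Proof of Theorem 9

We follow the plan of Balcan and Harvey [4]. We construct many sets such that any chosen subfamily has low values under some submodular function, while the other sets have high values. Our function is a minimum over a lattice of subspaces. The use of generic wedge products goes back to Lovász [13]. Discarding long conjunctions at a small error is an idea from Razborov's approximation method [15].

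Set
$$m=\lfloor n/2\rfloor,\qquad N=\lceil8q\ln(n+1)\rceil+8,\qquad t=\lceil\sqrt{\log m}\,\rceil,\qquad D=\binom{2t}{t},$$
$$L=2tD,\qquad\rho=\frac{m^{-1/t}}{2L},\qquad E=\lceil L\log N\rceil+3,\qquad G=\frac{\rho m}{ED^2}.$$
The numbers $m^{1/t}$, $D$ and $L$ are all $2^{O(\sqrt{\log n})}$. Hence $G\ge n/(2^{O(\sqrt{\log n})}\log q)$, and it suffices to prove $\alpha\ge G/32$. Since $\alpha\geq1$, we may assume $G\ge32$. Then $\rho m\ge128E$.

**Lemma 14.** *There are sets $C_1,\dots,C_N\subseteq[m]$ such that the following hold for every $B\subseteq[N]$ with $|B|\le L$.*

1. *At most $E$ points lie in more than $t$ of the sets $C_i$ with $i\in B$.*
2. *For every $j\notin B$, we have $|C_j\setminus\bigcup_{i\in B}C_i|\ge\rho m/4$.*

*Proof.* Put each point in each set independently with probability $\rho$. For fixed $B$, a point lies in more than $t$ of the sets with probability at most $(L\rho)^{t+1}\le1/m$. So part 1 fails for $B$ with probability at most $\binom mEm^{-E}\le2^{1-E}$. There are at most $N^L\le2^{E-3}$ non-empty sets $B$. Hence part 1 fails with probability at most $1/4$.

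The cardinality in part 2 is binomial, with mean at least $m\rho(1-L\rho)\ge\rho m/2$. By the Chernoff bound, it is below $\rho m/4$ with probability at most $e^{-\rho m/16}\le e^{-8E}$. There are at most $N^{L+1}\le4^E$ pairs $(j,B)$. Hence part 2 also fails with probability at most $1/4$. ∎

Choose $x_1,\dots,x_N\in\mathbb R^{2t}$ whose coordinates are algebraically independent over $\mathbb Q$. Let $W=\bigwedge^t\mathbb R^{2t}$, which has dimension $D$. For $I\subseteq[N]$ with $|I|\le t$, write $x_I=\bigwedge_{i\in I}x_i$, and define
$$W_I=x_I\wedge{\textstyle\bigwedge^{t-|I|}}\mathbb R^{2t},\qquad C_I=\bigcap_{i\in I}C_i.$$
Here $W_\emptyset=W$ and $C_\emptyset=[m]$. Both $W_I$ and $C_I$ shrink as $I$ grows.

The wedge product is a non-degenerate bilinear form on $W$. We write $U^\perp$ for the orthogonal complement of a subspace $U$ under this form. Since $x_i\wedge x_i=0$, we have $W_{\{i\}}\subseteq W_{\{i\}}^\perp$.

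Fix any $\Pi\subseteq[N]$. Call $I$ a *term* of a subspace $U\subseteq W$ if $I\subseteq\Pi$, $|I|\le t$ and $W_I\subseteq U$. Let $C(U)$ be the union of $C_I$ over all terms $I$ of $U$. This set grows with $U$.

**Lemma 15.** *For every subspace $U$ there is a set $B(U)\subseteq\Pi$ of size at most $tD$ such that, whenever $I$ is a term of $U$, so is $I\cap B(U)$.*

*Proof.* Let $U_0\subseteq U$ be the sum of $W_I$ over all terms $I$ of $U$. At most $D$ terms suffice to span it. Let $B=B(U)$ be their union, and let $\mathbb F$ be the field generated by the coordinates of the $x_i$ with $i\in B$. Then $U_0$ is spanned by vectors over $\mathbb F$, so it is the common kernel of some linear forms $\xi$ with coefficients in $\mathbb F$.

Let $I$ be a term, with $I\setminus B=\{i_1,\dots,i_s\}$. Let $\omega$ be a standard basis vector of $\bigwedge^{t-|I|}\mathbb R^{2t}$. For each such form $\xi$, the expression
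$$\xi(x_{I\cap B}\wedge y_1\wedge\dots\wedge y_s\wedge\omega)$$
is a polynomial over $\mathbb F$ in the coordinates of $y_1,\dots,y_s$. It vanishes at $(x_{i_1},\dots,x_{i_s})$, whose coordinates are algebraically independent over $\mathbb F$. So it vanishes identically. As $\omega$ and $y_1,\dots,y_s$ vary, these wedges span $W_{I\cap B}$. Hence $W_{I\cap B}\subseteq U_0$. ∎

Identify $2m$ elements of $V$ with $[m]\times\{1,2\}$, and ignore the remaining element if $n$ is odd. For $S\subseteq V$, let $X_S=\{a:(a,1)\in S\}$ and $Y_S=\{a:(a,2)\notin S\}$. With $c(U)=E\cdot\dim U\cdot(D-\dim U)$, define
$$f_\Pi(S)=\min_{U}\Big(c(U)+|X_S\setminus C(U)|+|Y_S\setminus C(U^\perp)|\Big),$$
where $U$ ranges over the subspaces of $W$. The values of $f_\Pi$ are non-negative integers. The choice $U=\{0\}$ shows that they are at most $m$.

**Lemma 16.** *The function $f_\Pi$ is submodular.*

*Proof.* For subspaces $U,U'$, let $\eta=0$ if one contains the other, and let $\eta=E$ otherwise. We first show that
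$$\big|(C(U)\cap C(U'))\setminus C(U\cap U')\big|\le\eta.\tag{6}$$
This is clear if one subspace contains the other. In general, let $a\in C(U)\cap C(U')$. By Lemma 15, we have $a\in C_{I\cup I'}$ for a term $I\subseteq B(U)$ of $U$ and a term $I'\subseteq B(U')$ of $U'$. If $|I\cup I'|\le t$, then $I\cup I'$ is a term of $U\cap U'$, and so $a\in C(U\cap U')$. Otherwise $a$ lies in more than $t$ sets indexed by $B(U)\cup B(U')$. Lemma 14(1) allows at most $E$ such points, which proves (6).

For any sets $X,X',C,C'$, checking one point at a time gives
$$|(X\cup X')\setminus(C\cup C')|+|(X\cap X')\setminus(C\cap C')|\le|X\setminus C|+|X'\setminus C'|.$$
We combine this with (6) and with $C(U)\cup C(U')\subseteq C(U+U')$, and obtain
$$|(X\cup X')\setminus C(U+U')|+|(X\cap X')\setminus C(U\cap U')|\le|X\setminus C(U)|+|X'\setminus C(U')|+\eta.\tag{7}$$
The dimension formula gives
$$c(U)+c(U')-c(U+U')-c(U\cap U')=2E\big(\dim U-\dim(U\cap U')\big)\big(\dim U'-\dim(U\cap U')\big)\ge2\eta.\tag{8}$$

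Now let $U$ and $U'$ attain $f_\Pi(S)$ and $f_\Pi(S')$. Use $U+U'$ for $S\cup S'$, and use $U\cap U'$ for $S\cap S'$. Apply (7) to $X_S,X_{S'}$ with $U,U'$. Apply it again to $Y_S,Y_{S'}$ with $U^\perp,U'^\perp$, for which $\eta$ is the same. The second application gives the required terms, because $S\mapsto Y_S$ exchanges unions with intersections, and $U\mapsto U^\perp$ exchanges sums with intersections. The total loss of $2\eta$ is covered by (8). ∎

Let $S_i$ be a set with $X_{S_i}=Y_{S_i}=C_i$.

- If $i\in\Pi$, take $U=W_{\{i\}}$. Then $\{i\}$ is a term of both $U$ and $U^\perp$. Hence $f_\Pi(S_i)\le ED^2/4$.
- If $i\notin\Pi$, take any $U$. One of $U$ and $U^\perp$ is a proper subspace $U^*$ of $W$, and the empty set is not a term of $U^*$. By Lemma 15, $C(U^*)$ is contained in the union of the sets indexed by $B(U^*)\subseteq\Pi$. Lemma 14(2) gives $f_\Pi(S_i)\ge\rho m/4$.

These two bounds differ by the factor $G$. Suppose that $\alpha<G$. Then a correct prediction for $S_i$ is below $\rho m/4$ if and only if $i\in\Pi$.

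Choose $\Pi$ uniformly at random, and draw the examples uniformly from $S_1,\dots,S_N$. Fix the sampled indices and the random bits of the learner. The learner sees at most $q$ integers between $0$ and $n$, so it has at most $(n+1)^q$ possible outputs. Each output determines a guess for $\Pi$. It succeeds only if this guess is wrong on at most $N/4$ indices. By Hoeffding's inequality, a fixed guess achieves this for at most an $e^{-N/8}$ fraction of the sets $\Pi$.

The success probability is therefore at most $(n+1)^qe^{-N/8}\le1/e<3/4$, a contradiction. Hence $\alpha\ge G$.

Finally, the conversion in Corollary 8 turns an online learner with at most $q$ mistakes into a PMAC learner with $O(q\log q)$ examples. The bound for online learners follows. ∎
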